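\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Utv}{\mathrm{UCD}_{\mathrm{tv}}}
\newcommand{\Ubias}{\mathrm{UCD}_{\mathrm{bias}}}
\newcommand{\Gtv}{\Gamma_{\mathrm{tv}}}
\newcommand{\Gbias}{\Gamma_{\mathrm{bias}}}

\begin{document}

\title{A Short Regret Analysis for Multi-Armed Bandits\\ with Self-Information Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the informational multi-armed bandit model of Weinberger and Yemini, in which the expected reward of an arm is the entropy of the symbols it emits. Their main theorem bounds the regret of an upper confidence bound algorithm that adapts to low-entropy sources over general finite alphabets, and its proof passes through the total variation distance. A shorter proof is given here, for the same algorithm and with the same numerical constants, except for a smaller additive term. It rests on one observation: the contribution of a letter to the bias of the plug-in entropy estimator is at most the standard deviation of its empirical frequency. The only concentration result needed is McDiarmid's inequality. The regret bound of their bias-corrected algorithm follows from the same argument.
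\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player repeatedly selects one of $K$ unknown random sources, called arms, and tries to do almost as well as a player who knows which arm is best \cite{LR,BC}. Upper confidence bound (UCB) algorithms \cite{ACF} attach an optimistic estimate to each arm and play the arm whose estimate is largest. Their analysis has two parts. The estimate of the best arm should rarely fall below its true value, and the estimate of any other arm should fall below that value once the arm has been sampled enough.

Weinberger and Yemini \cite{WY} introduced the \emph{informational} multi-armed bandit (IMAB), in which the value of an arm is the entropy of its probability mass function (PMF). The plug-in estimator of entropy is biased downward, and they offered two ways to compensate. The first adds the worst-case bias, and leads to a regret bound that is linear in the alphabet size $k$ \cite[Thm.~2]{WY}. The second adds a data-dependent quantity. It leads to their main result \cite[Thm.~11]{WY}, in which this linear dependence is on an effective alphabet size $\zeta(p)k$, where $\zeta(p)=1-\sum_y p^2(y)$ is small for a nearly deterministic source.

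The proof of that result is indirect. It bounds the total variation distance between the true and empirical PMFs, and then makes this bound empirical \cite[Lemmas~19--21]{WY}. The bound is transferred to the entropy by a continuity inequality, which holds only for nearby PMFs and calls for a monotonicity argument and three cases \cite[Prop.~10]{WY}. Next, three polylogarithmic functions are inverted \cite[Lemmas~15 and~22]{WY}. The resulting threshold on the number of samples itself depends on the number of samples, and so must be solved for once more.

\paragraph*{Main contributions and paper outline}
We show that these steps can be bypassed, since \emph{the bias itself} is at most $\sqrt{\zeta(p)k/n}$ for $n$ samples. Sec.~\ref{sec:problem} recalls the model, and Sec.~\ref{sec:alg} recalls the algorithm. Sec.~\ref{sec:bias} states the bias bound and the confidence bounds it implies, which hold for every sample size. In Sec.~\ref{sec:regret} we deduce \cite[Thm.~11]{WY}, with the additive constant $\frac{4(\alpha-1)}{\alpha-2}$ reduced to $\frac{\alpha}{\alpha-2}$, and obtain \cite[Thm.~2]{WY} as a by-product. Sec.~\ref{sec:summary} is a summary. The proofs are in the appendices, and use no result of \cite{WY}. The separate algorithms of \cite{WY} for Bernoulli arms and for unknown support are not treated. Statement numbers and comments refer to the arXiv version of \cite{WY}.

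\paragraph*{Related work}
The closest work is \cite{WY} itself, and we know of no other proof of its main theorem. We take from it the functional $\zeta$, the use of McDiarmid's inequality to estimate $\zeta$, and the scheme of adding a bias bound to a deviation bound, which is used there for the first algorithm only. The bounded-difference property of the plug-in entropy is due to Antos and Kontoyiannis \cite{AK}. Our bias bound applies, to each letter separately, the Jensen step behind Paninski's worst-case bound \cite[Prop.~1]{Pan}. Letter-by-letter bias estimates appear in \cite{JVHW,HJWa}, and a bound of order $\sqrt{k/n}$ appears in \cite{HJWb}. Thus, our contribution lies in the use of such a bound rather than in the inequality itself. Other empirical confidence bounds for entropy, also based on total variation, are developed in \cite{CKKW}. The counting argument of Lemma~\ref{lem:count} is the standard one \cite{ACF}, \cite[Thm.~2.1]{BC}.

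\section{Problem Formulation}\label{sec:problem}

We begin with notation. Logarithms are natural, and $\varphi(x):=x\log(1/x)$ with $\varphi(0):=0$. The function $\varphi$ is concave, increases on $[0,1/e]$, and satisfies $\varphi(x)\le\min\{1/e,\,1-x\}$. We also write\footnote{The absolute value is absent in \cite{WY}. This makes no difference below, where each logarithm ends up raised to the power $2$ or $4/3$, and $y^{4/3}=|y|^{4/3}$ for real $y$.} $\Lambda_a(x):=x|\log x|^a$. For a PMF $p$ on a finite alphabet, let
\begin{equation}\label{eq:functionals}
H(p):=\sum_y\varphi(p(y)),\qquad \zeta(p):=\sum_y p(y)(1-p(y)).
\end{equation}

In the IMAB problem, arm $i\in[K]$ has an unknown PMF $p_i$ on an alphabet of known size $k_i\ge2$. Each arm carries its own sequence of independent and identically distributed (IID) symbols, and playing the arm reveals the next one. The reward for a symbol $x$ is $-\log p_i(x)$. It is not observed, and its mean is $H_i:=H(p_i)$. Let $i^*$ be an arm of maximal entropy, let $\Delta_i:=H_{i^*}-H_i$, and let $N_i(t)$ count the plays of arm $i$ in the first $t$ rounds. The pseudo-regret is
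\begin{equation}\label{eq:regret}
R(t):=\sum_{i:\Delta_i>0}\E[N_i(t)]\cdot\Delta_i .
\end{equation}

\section{The Upper Confidence Bound Algorithm}\label{sec:alg}

The algorithm \cite[Algorithm~1]{WY} is specified by a parameter $\alpha>2$ and an upper confidence deviation (UCD) function. At round $\tau$ it uses the confidence level $\delta=\tau^{-\alpha}$, which we express through
\[
L_\tau:=\log(2/\delta)=\log(2\tau^\alpha).
\]
The \emph{index} $J_j(n,\tau)$ of arm $j$ is the entropy of the empirical PMF of its first $n$ symbols, plus the UCD computed from these symbols with $k=k_j$ and $L=L_\tau$. The index is undefined for $n=0$, and so each arm is first played $n_0\ge1$ times. At every later round $\tau$, the player picks an arm $j$ that maximizes $J_j(N_j(\tau-1),\tau)$.

The two parts of the analysis are expressed by the next lemma, which is proved in Appendix~\ref{app:alg}.

\begin{lem}\label{lem:count}
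Fix $t$, a suboptimal arm $i$, and a number $\Gamma$ with $\lceil\Gamma\rceil\ge n_0$. Suppose that for every round $\tau$ with $\lceil\Gamma\rceil<\tau\le t$,
\begin{align}
\P\left[J_{i^*}(n,\tau)<H_{i^*}\right]&\le\tau^{-\alpha}\quad\text{for all } n\ge n_0,\tag{I}\label{eq:I}\\
\P\left[J_{i}(n,\tau)\ge H_{i^*}\right]&\le\tau^{-\alpha}\quad\text{for all } n\ge\Gamma.\tag{II}\label{eq:II}
\end{align}
Then $\E[N_i(t)]\le\Gamma+\frac{\alpha}{\alpha-2}$.
\end{lem}

\section{Upper Confidence Bounds with a Letter-by-Letter Bias Bound}\label{sec:bias}

Let $\hat p$ be the empirical PMF of $n$ IID samples from a PMF $p$ on $k$ letters. We abbreviate $\hat H:=H(\hat p)$, $\hat\zeta:=\zeta(\hat p)$ and $\zeta:=\zeta(p)$, and denote
\[
b:=H(p)-\E[\hat H],\qquad D:=\sqrt{\frac{L}{2n}}\,\log(en).
\]
The following proposition contains all that we need to know about the samples. Its proof is in Appendix~\ref{app:bias}.

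\begin{prop}\label{prop:basic}
For any $n\ge1$,
\begin{equation}\label{eq:bias}
0\le b\le\min\left\{\sqrt{\frac{\zeta k}{n}},\;\log\left(1+\frac{k-1}{n}\right)\right\}.
\end{equation}
Moreover, for any $L>0$, each of the events
\begin{align*}
\mathcal{E}^-&:=\left\{H(p)\le\hat H+b+D\ \text{ and }\ (1-\tfrac1n)\zeta\le\hat\zeta+\sqrt{2L/n}\right\},\\
\mathcal{E}^+&:=\left\{\hat H\le H(p)+D\ \text{ and }\ \hat\zeta\le\zeta+\sqrt{2L/n}\right\}
\end{align*}
has probability at least $1-2e^{-L}$.
\end{prop}

We apply $\mathcal{E}^-$ to the best arm and $\mathcal{E}^+$ to the other arms. The bias does not appear in $\mathcal{E}^+$. Hence, to discard an arm with gap $\Delta$ it suffices that $\mathrm{UCD}+D<\Delta$, and the usual condition $\mathrm{UCD}\le\Delta/2$ is not required.

\section{Regret Bounds}\label{sec:regret}

The proofs for this section appear in Appendix~\ref{app:regret}.

\subsection{The Data-Dependent Algorithm}

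The deviation function of \cite[Eq.~(28)]{WY} is $\Utv(z):=U_1(z)+U_2+U_3$, evaluated at $z=\hat\zeta$, where
\begin{gather*}
U_1(z):=3\sqrt{\frac{zk}{n}}\log\left(\frac{nk}{36z}\right),\qquad
U_2:=\frac32\sqrt{\frac Ln}\log\left(\frac{nk^2}{9}\right),\\
U_3:=\frac{2k^{1/2}L^{1/4}}{n^{3/4}}\log\left(nk^{2/3}\right),
\end{gather*}
and $U_1(0):=0$. We take $n_0=3$ initial plays, as is done in \cite[footnote in the proof of Lemma~22]{WY}.\footnote{One initial play would not do. For $k=2$ and $n=1$ the index is negative whenever $L\ge2$, and so the best arm could be abandoned forever.} The three terms dominate those supplied by Proposition~\ref{prop:basic}: $U_1+U_3$ covers the bias, and $U_2$ covers $D$. This comparison works for $n\ge13$, while for fewer samples the UCD is at least the largest possible entropy.

\begin{prop}\label{prop:optimism}
If $k\ge2$, $n\ge3$ and $L\ge12$, then $H(p)\le\hat H+\Utv(\hat\zeta)$ with probability at least $1-2e^{-L}$.
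\end{prop}

The condition $L\ge12$ will hold automatically at all the rounds that matter. For the regret bound, let $\lambda:=\alpha\log t$, and recall the threshold of \cite[Eq.~(30)]{WY},
\begin{multline}\label{eq:Gamma}
\Gtv(k,\zeta,\Delta,t):=\max\Bigg\{
\frac{288\zeta}{k}\Lambda_1^2\left(\frac{2k}{3\Delta}\right),\;
\frac{36230\lambda^{1/3}}{k^{2/3}}\Lambda_1^{4/3}\left(\frac{2k}{3\Delta}\right),\;
\frac{135}{k^2}\Lambda_2\left(\frac{9k^2\lambda}{\Delta^2}\right),\\
\frac{3}{k^{2/3}}\Lambda_{4/3}\left(\frac{27k^{4/3}\lambda^{1/3}}{\Delta^{4/3}}\right),\;
30L_t,\;119\zeta k\Bigg\}.
\end{multline}

\begin{thm}\label{thm:main}
Let the algorithm be run with $\Utv(\hat\zeta)$, $n_0=3$ and $\alpha>2$. Then, for every $t\ge1$,
\[
R(t)\le\sum_{i:\Delta_i>0}\left[\Gtv(k_i,\zeta(p_i),\Delta_i,t)+\frac{\alpha}{\alpha-2}\right]\Delta_i .
\]
\end{thm}

Since $\alpha<4(\alpha-1)$, this implies \cite[Thm.~11]{WY}. The arms may have different alphabets, and there is no restriction on the gaps.

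\begin{rem}
The argument also settles two points in the original proof. First, \cite[Prop.~10]{WY} assumes $n\ge112L$, which the best arm need not satisfy, whereas Proposition~\ref{prop:optimism} covers all $n\ge3$. Second, the proof of \cite[Lemma~22]{WY} rewrites the condition $U_1\le\Delta/6$ with $\frac{3\Delta}{2k}$ on the right-hand side, where $\frac{\Delta}{6k}$ is needed. In fact, for fixed $\zeta>0$, $\Delta$ and $t$, and large $k$, one has $U_1(\zeta)>6\Delta/\sqrt{128}>\Delta/2$ at $n=\Gtv$. The constants in \eqref{eq:Gamma} remain valid because only $\mathrm{UCD}+D<\Delta$ is required. Checking this with those exact constants accounts for most of the arithmetic in Appendix~\ref{app:regret}.
\end{rem}

\subsection{The Bias-Corrected Algorithm}

The second bound in \eqref{eq:bias}, which is Paninski's, yields \cite[Thm.~2]{WY} in the same way. The deviation function and the threshold are now
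\begin{align*}
\Ubias&:=\log\left(1+\frac{k-1}{n}\right)+\sqrt{\frac{2L}{n}}\log n,\\
\Gbias(k,\beta,\Delta,t)&:=\max\left\{\frac{k-1}{e^{\beta\Delta/2}-1},\;15\Lambda_2\left(\frac{8L_t}{(1-\beta)^2\Delta^2}\right)\right\}.
\end{align*}

\begin{thm}\label{thm:bias}
Let the algorithm be run with $\Ubias$, $n_0=1$ and $\alpha>2$. Then, for every $\beta\in(0,1)$ and $t\ge1$,
\[
R(t)\le\sum_{i:\Delta_i>0}\left[\Gbias(k_i,\beta,\Delta_i,t)+\frac{\alpha}{\alpha-2}\right]\Delta_i .
\]
\end{thm}

\section{Summary}\label{sec:summary}

We have proved the main regret bound of Weinberger and Yemini without estimating any distance between PMFs. The effective alphabet size $\zeta(p)k$ already appears in the bias of the plug-in estimator. Their two algorithms for known general alphabets then correspond to two ways of summing one letter-by-letter bound: Jensen's inequality gives the worst-case correction, and the Cauchy--Schwarz inequality gives the adaptive one.

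\appendices

\section{Proof for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Arm $i$ is played at most $\lceil\Gamma\rceil$ times while it has fewer than $\Gamma$ samples. Any other play of this arm takes place at a round $\tau>\lceil\Gamma\rceil\ge1$ and is not an initial play. Its index is then at least that of $i^*$, and so the event in \eqref{eq:I} or the event in \eqref{eq:II} occurs for some $n<\tau$ in the stated range. By the union bound,
\[
\E[N_i(t)]\le\lceil\Gamma\rceil+\sum_{\tau\ge2}2\tau^{1-\alpha}\le\Gamma+1+\frac{2}{\alpha-2}.\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:bias}}\label{app:bias}

We use McDiarmid's inequality \cite{McD} in the following form. Let $F$ be a function of $n$ independent random variables, which changes by at most $c$ when one of them is changed. Then each of $F-\E[F]$ and $\E[F]-F$ exceeds $c\sqrt{nL/2}$ with probability at most $e^{-L}$.

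\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Concavity of $H$ gives $b\ge0$. Fix a letter $y$ with $\mu:=p(y)>0$. Its frequency $X:=\hat p(y)$ has mean $\mu$ and variance $\sigma^2=\mu(1-\mu)/n$, and its contribution to $b$ is
\begin{equation}\label{eq:letter}
\varphi(\mu)-\E[\varphi(X)]=\mu\,\E\left[\frac X\mu\log\frac X\mu\right]
\overset{(a)}{\le}\mu\log\frac{\E[X^2]}{\mu^2}
=\mu\log\left(1+\frac{\sigma^2}{\mu^2}\right)\overset{(b)}{\le}\sigma,
\end{equation}
where $(a)$ is Jensen's inequality under the probability measure with density $X/\mu$, and $(b)$ holds as $\log(1+x^2)\le x$ for $x\ge0$. The variances sum to $\zeta/n$, and so $b\le\sqrt{\zeta k/n}$ by the Cauchy--Schwarz inequality. Summing \eqref{eq:letter} before step $(b)$, and applying Jensen's inequality with the weights $p(y)$, gives the other bound in \eqref{eq:bias}.

By \eqref{eq:functionals}, both $\hat H$ and $\hat\zeta$ have the form $\sum_y g(\hat p(y))$, with $g$ concave and $g(0)=g(1)=0$. The increments $g(\frac{j+1}{n})-g(\frac jn)$, $0\le j<n$, decrease from $g(\frac1n)$ to $-g(1-\frac1n)$. Changing a sample adds one increment to the sum and removes another. We may thus take $c=g(\frac1n)+g(1-\frac1n)$, which is at most $\log(en)/n$ for $\hat H$ and at most $2/n$ for $\hat\zeta$. Since $\E[\hat H]=H(p)-b$ and $\E[\hat\zeta]=(1-\frac1n)\zeta$, each of the four inequalities in $\mathcal{E}^-$ and $\mathcal{E}^+$ fails with probability at most $e^{-L}$.
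\end{proof}

\section{Proofs for Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Proposition~\ref{prop:optimism}]
Since $\hat\zeta\le1-\frac1k\le\frac k4$, we have $U_1(\hat\zeta)\ge3\log(n/9)\sqrt{\hat\zeta k/n}$.

Let $n\ge13$. Then $3\log(n/9)>1.1$, and so on $\mathcal{E}^-$
\[
b\le\sqrt{\frac{\zeta k}{n}}\le\sqrt{\frac{13}{12}}\left(\sqrt{\frac{\hat\zeta k}{n}}+\frac{k^{1/2}(2L)^{1/4}}{n^{3/4}}\right)\le U_1(\hat\zeta)+U_3 .
\]
Also $D\le U_2$, because $\log(en)/\sqrt2\le\frac32\log(4n/9)$. The claim thus holds on $\mathcal{E}^-$.

For $n\le12$ it suffices to show that $\Utv(\hat\zeta)\ge\log k$. Using $L/n\ge1$ when $4\le n\le12$, and $L/n\ge4$ when $n=3$, we get, respectively,
\begin{align*}
U_2&\ge\tfrac32\log\tfrac{4k^2}{9}\ge\log k, & U_1(\hat\zeta)+U_3&\ge\sqrt{k/n}\left(2\log4-3\log\tfrac94\right)>0,\\
U_2&\ge3\log\tfrac{k^2}{3}\ge\log k, & U_1(\hat\zeta)+U_3&\ge\sqrt{k/n}\left(2\sqrt2\log4-3\log3\right)>0.\qedhere
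\end{align*}
\end{proof}

Theorem~\ref{thm:main} needs one more ingredient, which is the deterministic substitution of the threshold into the UCD.

\begin{lem}\label{lem:gap}
Let $k\ge2$, $\Delta>0$, $L=L_t\ge12$ and $n\ge\Gtv(k,\zeta,\Delta,t)$. Then $\Utv(z)+D<\Delta$ for every $z\in[0,1]$ with $z\le\zeta+\sqrt{2L/n}$.
\end{lem}

\begin{proof}
Note that $\lambda=L-\log2>11$ and $L\le1.07\lambda$. We work in units of the gap, and set
\[
r:=\frac1\Delta\sqrt{\frac{\zeta k}{n}},\qquad u:=\frac1\Delta\sqrt{\frac{zk}{n}},\qquad s:=\frac1\Delta\sqrt{\frac\lambda n},\qquad q:=\frac{k^{1/2}\lambda^{1/4}}{\Delta n^{3/4}} .
\]
The three logarithms in \eqref{eq:Gamma} are
\[
\ell:=\log\frac{2k}{3\Delta},\qquad m:=\log\frac{9k^2\lambda}{\Delta^2}\ge2\ell+5.4,\qquad m':=\log\frac{27k^{4/3}\lambda^{1/3}}{\Delta^{4/3}}\ge\frac43\ell+4.6,
\]
and its six entries give, in order,
\begin{equation}\label{eq:six}
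r|\ell|\le\frac1{\sqrt{128}},\quad q|\ell|\le\frac1{1750},\quad s|m|\le\frac1{\sqrt{1215}},\quad q|m'|\le\frac1{27},\quad n\ge30L,\quad r\Delta\le\frac1{\sqrt{119}} .
\end{equation}
We first show that
\begin{equation}\label{eq:small}
q\le\frac1{120},\qquad u|\ell|\le\frac1{11.3},\qquad u\le\frac1{50}.
\end{equation}
The first bound follows from $4.6q\le q|m'|+\frac43q|\ell|$. The second follows from $u^2\le r^2+\frac32q^2$, which holds by the assumption on $z$. Suppose that the third fails. Then $r>\frac1{60}$ and $\ell<\frac{50}{11.3}$, so that $\Delta<6$, $m\ge2\log k$ and $k=\frac32\Delta e^\ell<800$. As $z\le1$, and $k/\log^2k\le18$ on $[2,800]$, we reach the contradiction
\[
u^2\le\frac{ks^2}{\lambda}\le\frac{k}{11\cdot1215\cdot4\log^2k}<\frac1{50^2}.
\]

Next, $n\ge360$ gives $\log(en)/\sqrt2\le\log(4n/9)$, and so $D\le\frac23U_2$. The arguments of the logarithms in $U_1,U_2,U_3$ satisfy
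\[
\frac{nk}{36z}=\left(\frac{e^\ell}{4u}\right)^2,\qquad\frac{nk^2}{9}=\frac{e^m}{(9s)^2},\qquad nk^{2/3}\le\frac49nk\sqrt{\frac n\lambda}=\left(\frac{e^\ell}{q}\right)^2 .
\]
Substituting them in $U_1(z)+\frac53U_2+U_3$, and using $L\le1.07\lambda$,
\[
\frac{\Utv(z)+D}{\Delta}\le\Big[\tfrac32\varphi(4u)+2.6\,sm+4.1\,q\ell\Big]+\Big[6u\ell+\tfrac{26}{45}\varphi(9s)+4.1\,\varphi(q)\Big].
\]
By \eqref{eq:six} and \eqref{eq:small}, the first bracket is at most $0.304+0.075+0.003<0.39$. If $\ell\le\frac32$, then by \eqref{eq:small} and $\varphi\le1/e$ the second bracket is at most $0.18+0.213+0.164<0.61$. If $\ell>\frac32$, then $m>8.4$, and \eqref{eq:six} gives $9s\le\frac1{32}$ and $q\le\frac1{2625}$. The second bracket is then at most $0.531+0.063+0.013<0.61$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:count} with $\Gamma=\Gtv(k_i,\zeta(p_i),\Delta_i,t)\ge30L_t>20$. A round $\tau$ with $\lceil\Gamma\rceil<\tau\le t$ satisfies $\tau>30\log(2\tau^2)$. Starting from $\tau>20$, this gives $\tau>200$ and then $\tau>300$. Hence $L_t\ge L_\tau>12$.

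Condition \eqref{eq:I} is Proposition~\ref{prop:optimism} with $L=L_\tau$. For \eqref{eq:II}, let $n\ge\Gamma$, and consider the event $\mathcal{E}^+$ for arm $i$ with $L=L_t$, which fails with probability at most $t^{-\alpha}\le\tau^{-\alpha}$. For such $n$ the UCD increases with $L$, and so on this event Lemma~\ref{lem:gap} gives
\[
J_i(n,\tau)\le J_i(n,t)\le H_i+D+\Utv(\hat\zeta)<H_i+\Delta_i=H_{i^*}.
\]
The theorem follows from \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We apply Lemma~\ref{lem:count} with $\Gamma=\Gbias(k_i,\beta,\Delta_i,t)>0$, so that $\tau\ge2$ and $L_\tau>1$. For $n\le2$ we have $\Ubias\ge\log k$, and for $n\ge3$ we have $\Ubias\ge b+D$ by \eqref{eq:bias}. Thus \eqref{eq:I} follows from $\mathcal{E}^-$.

As above, \eqref{eq:II} follows from $\mathcal{E}^+$ once $\Ubias+D<\Delta_i$ for $L=L_t$ and $n\ge\Gamma$. The first term of $\Ubias$ is at most $\beta\Delta_i/2$. Let $x:=8L/((1-\beta)\Delta_i)^2$ and $w:=\sqrt{x/n}$, so that $w|\log x|\le1/\sqrt{15}$. The remaining terms sum to
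\[
\sqrt{\frac{L}{2n}}\log(en^3)=\frac{(1-\beta)\Delta_i}{4}\big[3w\log x+w+6\varphi(w)\big].
\]
The maximum of $w+6\varphi(w)$ is $6e^{-5/6}<3$, and so the bracket is less than $4$, as required.
\end{proof}

\end{document}
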